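# BEYOND THE FEASIBLE START: RISK BARRIERS IN CHANCE-CONSTRAINED POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A step cap that preserves a cumulative-cost chance constraint confines the learner to one path component of the feasible set. We ask how far the constraint must be relaxed before any two feasible policies can be joined. Costs are nonnegative, and policies observe the state but not the cost already spent. If two policies exceed a budget $C$ with probability at most $\varepsilon$, we join them by a path on which the cost reaches $KC$ with probability at most $2\varepsilon^{1-1/K}$. This bound is independent of the horizon and the number of states, and its exponent is optimal for every real $K>1$. Keeping the risk within a constant multiple of $\varepsilon$ takes a budget of order $C\log(1/\varepsilon)$. If the budget cannot be enlarged, the worst-case barrier at horizon $H$ is $\Theta_H(\varepsilon^{1/H})$, and it tends to one as $H$ grows. Both upper bounds come from sorting the states and switching each one once. Deciding whether two policies can be joined without relaxation is PSPACE-hard at horizon three.

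## 1 INTRODUCTION

Safe policy optimization asks that the policies used during training satisfy the constraint imposed on the final policy. For a chance constraint on cumulative cost, CP-SPO (Anonymous, 2027, Theorem 2) achieves this with a closed-form cap on the step length. The cap accepts any proposed direction and certifies every point of the resulting segment. Its authors observe that it can halt progress at the constraint boundary. This raises a question that does not depend on the direction rule: which policies can a capped learner reach at all?

For an expected-cost constraint, geometry causes no difficulty, because feasible occupancy measures form a convex set. A cumulative-cost chance constraint also depends on how costs at different times occur together. Two safe policies may spend the budget in incompatible ways, so that every continuous transition between them is unsafe. We call the least peak risk of such a transition the *risk barrier*.

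We obtain three results. First, when training may use $K$ times the budget, the worst-case barrier has exponent exactly $1-1/K$. Second, when the budget is fixed and the horizon is $H$, the exponent is exactly $1/H$. At $\varepsilon=0.05$ and $H=1000$, every path between two feasible policies may have to contain a policy that violates the budget in more than 97% of episodes. Third, the obstruction occurs between policies that pass the CP-SPO certificate, and recognizing whether two policies are separated is PSPACE-hard.

## 2 SETUP AND RELATED WORK

**Model.** An instance has a finite state set $\mathcal S$, an initial state $s_0$, a terminal state $\dagger$, and finite action sets. Each action draws a cost $c\ge0$ and a next state $s'$ from a finitely supported joint law. A policy is a collection of distributions $\pi(\cdot\mid s)$. We assume that every policy terminates almost surely from every state, and we discard states that no policy can reach. The instance has horizon $H$ if no trajectory has more than $H$ transitions.

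Write $Z$ for the total cost and $\mathbb P_s^\pi$ for the trajectory law from $s$, omitting the subscript when $s=s_0$. For $C>0$ and $0<\varepsilon<1$, the feasible set is

$$\mathcal F=\{\pi:\ \mathbb P^\pi(Z>C)\le\varepsilon\}. \tag{1}$$

A finite discounted sum is covered by including time in the state and absorbing the discount into the cost. Conversely, every acyclic instance can be written with deterministic discounted costs, as in CP-SPO. Insert single-action states to realize the random costs and to give each state a unique time $t$, then divide its cost by $\gamma^t$. This lengthens the episode but preserves the policy space and the law of $Z$.

**Risk barriers.** For an event $E$, the barrier between $\pi$ and $\pi'$ is

$$\inf_{(\pi_t)}\ \sup_{0\le t\le1}\mathbb P^{\pi_t}(E), \tag{2}$$

where the infimum is over continuous paths from $\pi$ to $\pi'$. We study two suprema of (2) over budgets and pairs $\pi,\pi'\in\mathcal F$:

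- $B_{\rm bud}(K,\varepsilon)$ uses $E=\{Z\ge KC\}$, with $K>1$, and ranges over all instances.
- $B_{\rm hor}(H,\varepsilon)$ uses $E=\{Z>C\}$ and ranges over instances of horizon $H$.

**Connectivity.** The convex description of expected-cost constraints is classical (Altman, 1999), and Zeng et al. (2023) prove connectedness of superlevel sets of expected return. Applying the occupancy argument to $1-e^{-Z/(KC)}$, through additional killing, gives $B_{\rm bud}=O(\varepsilon+1/K)$. That bound does not vanish with $\varepsilon$. Henrion (2002) gives conditions for connectedness of static probabilistic constraint sets. Feng & Lavaei (2020) show that sets of stabilizing decentralized controllers can have exponentially many components. We know of no earlier determination of either barrier above.

**Cumulative-cost constraints.** Haase & Kiefer (2015) study the complexity of meeting a budget with a prescribed probability, and Lu & Yi (2026) study learning and planning under chance constraints. Their hardness results concern finding a good policy, while ours concerns moving between two given ones. If the policy observes accumulated cost, as in Sootla et al. (2022), (1) becomes an expectation constraint and the barrier disappears. Our question concerns the unaugmented class $\pi(a\mid s)$ used by CP-SPO.

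**Borrowed tools.** Our potentials use nested risk evaluation (Ruszczyński, 2010), exponential utility (Howard & Matheson, 1972), and composed quantiles (Cheridito & Stadje, 2009). Following whichever policy has the better value at a state is the idea of policy switching (Chang et al., 2004). The example in Section 4 adapts Samuelson's (1963) story of a bet that is refused once but accepted many times over.

## 3 A HORIZON-FREE BARRIER UNDER AN ENLARGED BUDGET

**Theorem 1 (Exchange rate between budget and risk).** *Let $K>1$ and $0<\varepsilon<1$.*

1. *In every instance, any two policies in $\mathcal F$ are joined by a path of at most $|\mathcal S|$ segments on which*
$$\mathbb P(Z\ge KC)\le2\varepsilon^{1-1/K}. \tag{3}$$
2. *If $K=1+k/m$ for coprime positive integers $k,m$, an acyclic instance with $m+k+1$ nonterminal states and two actions per state gives*
$$B_{\rm bud}(K,\varepsilon)\ge\frac{\varepsilon^{1-1/K}}{2(m+k)}. \tag{4}$$
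3. *If $K$ is an integer and $\varepsilon<2^{1-K}$, an instance with three nonterminal states gives $B_{\rm bud}(K,\varepsilon)\ge\frac14\varepsilon^{1-1/K}$.*

*Consequently, for every real $K>1$,*

$$\lim_{\varepsilon\downarrow0}\frac{\log B_{\rm bud}(K,\varepsilon)}{\log\varepsilon}=1-\frac1K. \tag{5}$$

Since $B_{\rm bud}$ is nonincreasing in $K$, the limit follows from (3) and from (4) applied to rationals decreasing to $K$. The next three subsections prove the numbered parts.

### 3.1 Switching one state at a time

Let $\rho$ be a real functional of finitely supported laws with the following properties:

- (a) $X\le Y$ almost surely implies $\rho(X)\le\rho(Y)$.
- (b) $\rho(X+\tau)\le\rho(X)+\tau$ for $\tau\ge0$.
- (c) The value of $\rho$ on a mixture of two laws is at most the larger of its two values.

Write $\rho_s^\pi$ for evaluation under one transition from $s$ with action law $\pi(\cdot\mid s)$. A *potential* for $\pi$ is a function $u\ge0$ such that $u(\dagger)=0$ and

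$$\rho_s^\pi\big(c+u(s')\big)\le u(s)\qquad\text{for all }s\in\mathcal S. \tag{6}$$

**Lemma 1 (Sorted switching).** *Let $u,u'$ be potentials for $\pi,\pi'$, with $u(s_0),u'(s_0)\le\ell$. Order the states by increasing $D(s)=u'(s)-u(s)$. In this order, move each state's action law linearly from $\pi$ to $\pi'$. Every policy on the resulting path has a potential whose value at $s_0$ is at most $\ell$.*

*Proof.* For $\tau\in\mathbb R$, put $\tau_\pm=\max\{\pm\tau,0\}$ and

$$w_\tau=\min\{u+\tau_+,\ u'+\tau_-\}.$$

One of the two shifts is zero, so $w_\tau(\dagger)=0$ and $w_\tau(s_0)\le\ell$. If $\tau\le D(s)$, the first term attains the minimum at $s$. Properties (a) and (b) then give

$$\rho_s^\pi(c+w_\tau(s'))\le\rho_s^\pi(c+u(s'))+\tau_+\le u(s)+\tau_+=w_\tau(s).$$

If $\tau\ge D(s)$, the symmetric argument gives (6) for $w_\tau$ at $s$ under $\pi'$. If $\tau=D(s)$, both inequalities hold, and (c) covers every mixture of the two action laws.

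While a state $s^\circ$ is being moved, take $\tau=D(s^\circ)$. Earlier states use $\pi'$ and have $D\le\tau$. Later states use $\pi$ and have $D\ge\tau$. Hence $w_\tau$ is a potential throughout that segment. □

### 3.2 A truncated exponential certificate

An ordinary exponential moment cannot certify all of $\mathcal F$, because a feasible policy may incur an arbitrarily large cost on an event of probability $\varepsilon$. We therefore truncate inside every transition.

*Proof of Theorem 1, part 1.* Set

$$\lambda=\frac{\log(1/\varepsilon)}{KC},\qquad \rho(X)=\frac1\lambda\log\mathbb E\,e^{\lambda\min\{X,KC\}}.$$

This functional satisfies (a)–(c), and $e^{\lambda KC}=1/\varepsilon$.

*Step 1: a potential bounds the risk.* Let $u$ be a potential for $\pi$. Let $Z_t$ be the cost of the first $t$ transitions, with the process frozen after termination, and define

$$M_t=\exp\big(\lambda\min\{Z_t+u(s_t),KC\}\big).$$

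Since $Z_t\ge0$,

$$\min\{Z_t+c+u(s'),KC\}\le Z_t+\min\{c+u(s'),KC\}.$$

By (6), the conditional expectation of $M_{t+1}$ is at most $e^{\lambda(Z_t+u(s_t))}$. It is also at most $e^{\lambda KC}$. Thus $M_t$ is a bounded supermartingale with limit $e^{\lambda\min\{Z,KC\}}$, and Markov's inequality gives

$$\mathbb P^\pi(Z\ge KC)\le\varepsilon\,e^{\lambda u(s_0)}. \tag{7}$$

*Step 2: every feasible policy has a small potential.* Given $\pi$, define

$$e^{\lambda u(s)}=\inf_{b\ge0}\ e^{\lambda b}\left(1+\frac{\mathbb P_s^\pi(Z>b)}{\varepsilon}\right). \tag{8}$$

Then $u\ge0$ and $u(\dagger)=0$. For every $b\ge0$ and every transition outcome $(c,s')$,

$$\min\left\{e^{\lambda(c+u(s'))},\frac1\varepsilon\right\}\le e^{\lambda b}\left(1+\frac{\mathbb P_{s'}^\pi(Z>b-c)}{\varepsilon}\right).$$

When $c\le b$, this follows by using $b-c$ in (8) at $s'$. When $c>b$, the probability on the right is one, so the right side exceeds $1/\varepsilon$.

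Average over the transition from $s$. By the Markov property, the right side becomes $e^{\lambda b}(1+\mathbb P_s^\pi(Z>b)/\varepsilon)$. Taking the infimum over $b$ proves (6). If $\pi\in\mathcal F$, the choice $b=C$ gives $e^{\lambda u(s_0)}\le2\varepsilon^{-1/K}$.

*Step 3: connect the policies.* Apply Lemma 1 with $e^{\lambda\ell}=2\varepsilon^{-1/K}$, then apply (7) along the path. □

### 3.3 Matching lower bounds

The next instance interleaves two grids. One has the spacing of the budget, and the other has the spacing of the permitted excess.

*Proof of Theorem 1, part 2.* Put $C=m$ and $p=\varepsilon^{1/(m+k)}$, so that $KC=m+k$.

*Step 1: the instance.* Place a *toll* at each of $0,m,\dots,km$ and an *exit* at each of $k,2k,\dots,(m-1)k$. By coprimality, these are $m+k$ distinct stations. For a station $y$, set

$$i(y)=\lceil y/m\rceil,\qquad f(y)=m\,i(y)-y\in[0,m).$$

The color of $y$ is $i(y)\bmod2$. Both colors occur, and $f$ vanishes at tolls.

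To *advance* from $y$ means to move to the next station $y'$ with probability $p^{y'-y}$ and to terminate otherwise. Advancing from the last station terminates. Each station has two actions:

| Station | Pay | Refuse |
|---|---|---|
| Toll | Incur cost $m$ and advance. | Terminate, with cost $m+k$ with probability $p^k$ and zero otherwise. |
| Exit $y$ | Incur cost $m-f(y)$ and terminate. | Advance at zero cost. |

At $s_0$, action $\sigma\in\{0,1\}$ enters a uniformly random station $y$ of color $\sigma$, at cost $f(y)$.

*Step 2: two feasible policies.* Let $\pi^\sigma$ choose $\sigma$ initially, pay at stations of color $\sigma$, and refuse elsewhere. After its first station it has spent exactly $m$. If that station is an exit or the last toll, the episode ends.

Otherwise it is a toll $y$, and all stations in $(y,y+m]$ have the other color. The policy reaches $y+m$ with probability $p^m$ at no further cost, and refuses there. Its violation probability is therefore at most $p^{m+k}=\varepsilon$. Thus $\pi^0,\pi^1\in\mathcal F$.

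*Step 3: the barrier.* Every path from $\pi^0$ to $\pi^1$ contains a policy whose initial action is uniform. Under this policy, each station is the entry point with probability at least $1/(2(m+k))$.

No station is visited twice, so we may draw all station actions in advance and condition on them. It suffices to find, for every such draw, an entry point from which $Z\ge m+k$ with probability at least $p^k$.

If some toll refuses, that toll is such an entry point. Suppose instead that all tolls pay. Let $j\in\{1,\dots,m\}$ be the least index for which station $jk$ pays. It exists because $mk$ is a toll. Put $y=(j-1)k$ and $y'=jk$.

Station $y$ is either the toll at zero or an exit that refuses, so it advances. All stations strictly between $y$ and $y'$ are paying tolls, which also advance. An episode entering at $y$ therefore reaches $y'$ with probability $p^k$. There are $i(y')-i(y)$ tolls in $[y,y')$, so after paying at $y'$ its cost is

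$$f(y)+m\big(i(y')-i(y)\big)+m-f(y')=m+y'-y=m+k.$$

Finally, $p^k=\varepsilon^{1-1/K}$, which proves (4). □

*Proof of Theorem 1, part 3.* Let $C=1$ and $p=(\varepsilon/2)^{1/K}<1/2$. The initial action selects one of two states, labeled $0$ and $1$, at zero cost. At either state, paying costs one and then moves to the other state with probability $2p$, terminating otherwise. Refusing terminates, with cost $K$ with probability $p^{K-1}$ and zero otherwise.

The policy that enters $\sigma$, pays there, and refuses at $1-\sigma$ has risk $2p^K=\varepsilon$. On any path between these two policies, the two payment probabilities are at some point equal, say to $x$.

If $x\le1/2$, an immediate refusal produces cost $K$ with probability at least $p^{K-1}/2$. If $x\ge1/2$, there are $K$ consecutive payments with probability $x^K(2p)^{K-1}\ge p^{K-1}/2$. In both cases the probability of $Z\ge K$ is at least

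$$\tfrac12(\varepsilon/2)^{1-1/K}\ge\tfrac14\varepsilon^{1-1/K}.\qquad\square$$

**The budget needed to retain the risk level.** For $\varepsilon<1/2$, taking $K=\log_2(1/\varepsilon)$ in part 1 keeps the risk at most $4\varepsilon$. By part 3, no integer $2\le K<\frac14\log_2(1/\varepsilon)$ does so in every instance. The required budget is therefore $\Theta(C\log(1/\varepsilon))$.

**What the certificate provides.** By Lemma 1, the policies admitting a potential with $e^{\lambda u(s_0)}\le2\varepsilon^{-1/K}$ form a path-connected set. This set contains $\mathcal F$, and all its members satisfy (3). The lower bounds show that no path-connected set containing $\mathcal F$ can guarantee a better exponent in every instance.

## 4 A SEPARATE BARRIER AT A FIXED BUDGET

As $K$ decreases to one, the exponent in (5) vanishes. Without additional budget, the barrier is governed by the horizon.

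**Theorem 2 (Horizon dependence).** *For $H\ge1$, $0<\varepsilon<1$, and $p=\varepsilon^{1/H}$,*

$$\frac pe\ \le\ p(1-p)^{(1-p)/p}\ \le\ B_{\rm hor}(H,\varepsilon)\ \le\ 1-(1-p)^H\ \le\ Hp. \tag{9}$$

*The lower bound holds with one state per stage and two actions. In particular, $B_{\rm hor}(H,\varepsilon)\to1$ as $H\to\infty$ for every fixed $\varepsilon$.*

*Proof. Upper bound.* Use the quantile

$$\rho(X)=\min\{x:\mathbb P(X>x)\le p\},$$

which satisfies (a)–(c). If $u$ is a potential, each transition satisfies $c+u(s')\le u(s)$ with conditional probability at least $1-p$. When all these inequalities hold, they telescope to $Z\le u(s_0)$. A potential with $u(s_0)\le C$ therefore certifies risk at most $1-(1-p)^H$.

By Lemma 1, it remains to construct such a potential for every $\pi\in\mathcal F$. Let $h(s)$ be the largest possible number of transitions remaining at $s$, and set

$$u(s)=\min\{b\ge0:\ \mathbb P_s^\pi(Z>b)\le p^{h(s)}\}.$$

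Then $u(\dagger)=0$, and $u(s_0)\le C$ because $\varepsilon\le p^{h(s_0)}$.

Suppose that an outcome at $s$ has $c+u(s')>u(s)$. Either $u(s)-c$ is negative, or it is a nonnegative number below $u(s')$. In both cases,

$$\mathbb P_{s'}^\pi(Z>u(s)-c)\ge p^{h(s')}\ge p^{h(s)-1}.$$

Consequently,

$$p^{h(s)}\ge\mathbb P_s^\pi(Z>u(s))\ge p^{h(s)-1}\,\mathbb P_s^\pi\big(c+u(s')>u(s)\big).$$

The last probability is at most $p$, which is (6).

*Lower bound.* At each of $H$ stages, offer a fixed cost $H$ or a gamble. The gamble is lost with probability $p$, costing $H+1$, and otherwise costs zero. The state records only the stage. Set $C=H^2+1/2$.

If any gamble is won, the total cost is at most $(H-1)(H+1)<C$. A violation thus occurs exactly when at least one gamble is taken and all gambles taken are lost. Let $x_t$ be the probability of gambling at stage $t$, and put $q=\prod_t(1-x_t)$. The risk is

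$$\prod_{t=1}^H\big(1-(1-p)x_t\big)-q\ \ge\ q^{1-p}-q, \tag{10}$$

using $1-(1-p)x\ge(1-x)^{1-p}$.

Never gambling has risk zero, and always gambling has risk $p^H=\varepsilon$. Along any path between them, $q$ takes every value in $[0,1]$. At $q=(1-p)^{1/p}$, the right side of (10) equals $p(1-p)^{(1-p)/p}$. This is at least $p/e$ because $-\log(1-p)\le p/(1-p)$, and it tends to one as $p\to1$. □

## 5 CONSEQUENCES FOR CAPPED LEARNING

CP-SPO enforces the sufficient condition

$$\tilde c=\mathbb EZ+\sqrt{2\log(1/\varepsilon)}\,\sigma_c-C\le0,$$

where $\sigma_c^2$ is a valid sub-Gaussian variance proxy. Its cap maintains this condition along each whole step. A capped run therefore traces a continuous path in $\mathcal F$.

**Corollary 1 (A trap between certified policies).** *Fix $0<\varepsilon<1$. For all sufficiently large $H$, there is an instance with optimal feasible return one and a valid proxy, smooth on full-support policies, with the following properties. Full-support policies of return arbitrarily close to one satisfy $\tilde c<0$. There is also a full-support start with $\tilde c<0$ from which every capped run has return at most*

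$$\frac1H\log\frac2{1-\varepsilon}$$

*at every iterate, for any choice of directions and trust radii.*

*Proof.* Use the gambling instance with reward $1/H$ for each gamble and loss probability

$$p=1-\frac1H-\sqrt{\frac{\log(1/\varepsilon)}{2H}}.$$

Stage costs are independent and lie in $[0,H+1]$. Hoeffding's lemma permits $\sigma_c=(H+1)\sqrt H/2$ for every policy. At the always-gamble policy this gives $\tilde c=H^2-1-C<0$, and the inequality persists nearby.

For the other endpoint, note that $|Z-H^2|\le H^2$ and that $Z=H^2$ with probability at least $q$. With $v=H^2/\sqrt{\log(1/(1-q))}$, we have $\mathbb E\,e^{(Z-H^2)^2/v^2}\le2$. This moment bound permits $\sigma_c=\kappa v$ for an absolute constant $\kappa$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). With this choice, $\tilde c\to-1/2$ as $q\to1$. Interpolating smoothly between the two choices gives one valid proxy that certifies both neighborhoods.

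Put $q_0=(1-\varepsilon)/2$. As $H\to\infty$,

$$q_0^{1-p}-q_0\to\frac{1+\varepsilon}2>\varepsilon.$$

By (10), a feasible path starting near $q=1$ cannot reach $q_0$. Its return satisfies $H^{-1}\sum_tx_t\le H^{-1}\log(1/q)\le H^{-1}\log(1/q_0)$. □

**Discrete updates.** Both lower-bound exponents persist if only the iterates are checked, provided consecutive trajectory laws differ by at most $1/2$ in total variation. In the station instance, some iterate has initial action probabilities in $[1/4,3/4]$, which retains half of (4). In the gambling instance, some iterate has $q\in[1/4,3/4]$, and (10) gives risk at least $pq\log(1/q)\ge p/5$.

**Theorem 3 (Recognizing reachability).** *Fix a rational $\varepsilon\in(0,1/2]$. Given a rational instance of horizon three, a budget, and two deterministic policies in $\mathcal F$, it is PSPACE-hard to decide whether a path in $\mathcal F$ joins them.*

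Appendix A gives the reduction.

**Limitations.** The upper bounds assume tabular policies and known endpoints, and they do not control return along the path. The bounds in (9) determine the exponent but leave a factor of at most $eH$. For irrational $K$, we determine only the exponent of $B_{\rm bud}$. The logarithmic budget lower bound uses a cycle with random termination. For acyclic instances, (4) gives the weaker order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

## 6 CONCLUSION

Preserving a cumulative-cost chance constraint at every step can prevent a learner from reaching a much better feasible policy. The relaxation that restores connectivity has risk exponent $1-1/K$ under a $K$-fold budget and $1/H$ under the original budget. One sorted pass through the states attains both exponents. The relaxation needed to preserve return along the path as well remains open.

## A PROOF OF THEOREM 3

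Gopalan et al. (2009) prove that the following problem is PSPACE-complete: given a 3-CNF formula and two satisfying assignments, decide whether single-variable flips connect them through satisfying assignments.

Take such a formula with $n$ variables and $r\ge1$ clauses, none containing complementary literals. Number the literals $1,\dots,N$, where $N=2n$, and set $C=2N$.

**Step 1: the instance.** The initial transition has zero cost. It enters a uniformly random variable state with probability $\omega$, chosen below, and terminates otherwise.

An action at a variable state assigns a truth value. If it falsifies literal $\alpha$, its cost is

$$X=\begin{cases}2\alpha&\text{with probability }1/2,\\ 2N+1&\text{with probability }(N-\alpha+1)/(2N),\\ 0&\text{otherwise.}\end{cases}$$

The next state is an independent, uniformly random clause state. An action there selects a literal $\beta$ of the clause. It terminates with cost $C-W$, where $W=2J-\mathbf 1\{J=\beta\}$ and $J$ is uniform on $\{1,\dots,N\}$.

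**Step 2: the feasible set.** The budget is exceeded exactly when $X>W$. Given the two actions, this has probability

$$\frac{\alpha-1+\mathbf 1\{\alpha=\beta\}}{2N}+\frac{N-\alpha+1}{2N}=\frac12+\frac{\mathbf 1\{\alpha=\beta\}}{2N}.$$

Draw the actions of $\pi$ independently at all states, and let $Q(\pi)$ be the expected number of clauses whose selected literal is false. Then

$$\mathbb P^\pi(Z>C)=\omega\left(\frac12+\frac{Q(\pi)}{2Nnr}\right).$$

Choose $\omega=\varepsilon\big/\big(\frac12+\frac1{8Nnr}\big)<1$. This makes $\mathcal F=\{Q\le1/4\}$. The two endpoint policies use the given assignments and select a true literal in each clause. Both have $Q=0$.

**Step 3: flips give a path.** Consider two satisfying assignments that differ in one variable. Every clause has a literal true in both, since no clause contains complementary literals. Move each clause's selection linearly to such a literal, then move the variable linearly to its new value. Throughout these moves $Q=0$. Repeating this for each flip and finally adjusting the clause selections joins the endpoint policies in $\mathcal F$.

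**Step 4: a path gives flips.** If $Q\le1/4$, every clause has a literal that is false with probability at most $1/4$. Hence every nearest-integer rounding of the variable probabilities satisfies the formula. These roundings form a subcube, so they lie in one component of the graph of satisfying assignments.

Along a continuous path, every rounding at a sufficiently nearby time is also a rounding at the present time. The associated component is therefore locally constant, and hence constant. A path in $\mathcal F$ thus implies that the two assignments are connected by flips. □
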